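# Consistency of Narrow-Neck Extended Fiducial Inference by Comparison with a Constant Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended fiducial inference (EFI) quantifies the uncertainty of a physics-informed neural network (PINN) by imputing the observation errors and mapping them to the PINN parameters through a hyper-network. Shih, Jiang and Liang (2025) established the consistency of this mapping for hyper-networks with a narrow neck. Their argument relies on the asymptotic theory of stochastic neural networks and on sufficient dimension reduction. In this paper, we give an elementary proof that compares the learned network with the constant network whose output is the true parameter. If the errors are treated as known, as in the original proof, the comparison takes three lines. If they are imputed, a Gaussian integral shows that the output is an approximate least-squares estimator. Neither argument needs a relation between the temperature and the number of parameters. We make the underlying conditions on the optimizer and the data model explicit, and show by example that they cannot simply be omitted.

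**Keywords:** Extended Fiducial Inference, Hyper-Network, Inverse Mapping, Nonlinear Least Squares, Partial Differential Equation

## 1 Introduction

A PINN (Raissi et al., 2019) fits a neural network to measurements and to a differential equation at the same time. It often has many more parameters than observations, which makes its uncertainty hard to assess. EFI (Liang et al., 2024) approaches this problem by solving the data-generating equations jointly for the errors and the parameters. A second network, the hyper-network, converts imputed errors into parameter values, so the method depends on this conversion being consistent.

Shih, Jiang and Liang (2025, Theorem 3.2), hereafter SJL, obtain consistency for large models when the last hidden layer of the hyper-network is narrow. They replace the hyper-network by a stochastic neural network (StoNet), using the equivalence theorem of Liang et al. (2022). They then reduce to the case of known errors, estimate the last layer by linear regressions, invoke sufficient dimension reduction, and return to the deterministic network.

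This paper uses a more direct route. Setting the last weight matrix to zero and the last bias to the true parameter gives a network whose likelihood can be computed exactly. *The learned network must fit at least as well as this constant network.* We draw two results from this fact:

- **A three-line proof for known errors.** In the setting of SJL's proof, the learned mapping solves the data-generating equations exactly. This holds for every model, sample size, architecture and temperature (Theorem 3.1).

- **A direct proof for imputed errors.** SJL justify their reduction to known errors by arguing that a correctly imputed state persists. For their Gaussian PINN model, we avoid the reduction and work with the actual imputation law (Theorem 3.3). We complete a square, cover a ball, and apply the law of large numbers.

The original statement leaves some conventions to the reader. Sections 2 and 3 specify ours. They include a regularity condition on the data model that SJL do not state. Section 4 shows that, with no condition of this kind, there may be no consistent estimator at all.

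**Related Work.** Li and Hannig (2020) approximate a fiducial inverse function by a neural network. Liang et al. (2024) prove consistency for EFI using sparse priors, when the parameter dimension is fixed or grows slowly. Kim and Liang (2025) use StoNets to allow dimensions sublinear in the sample size, and Kim et al. (2026) apply that technique to feature learning. SJL is the closest work. It already observes that the hyper-network outputs approach a common vector, and uses this to motivate the neck.

The ingredients of our proof are classical. Comparing a likelihood maximizer with the truth goes back to Wald (1949), and our least-squares step follows Jennrich (1969). Bounding a normalizing constant from below at the truth, and a numerator from above by a covering, is familiar from posterior consistency (Schwartz, 1965; Ghosal et al., 2000). No theorem from these papers is assumed below.

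## 2 A Short Review of EFI

The observations satisfy the data-generating equations

$$
y_i=f(x_i,z_i,\theta),\qquad i=1,\dots,n, \tag{1}
$$

at the true parameter $\theta^*\in\mathbb R^p$ and the true errors $Z^*=(z_1^*,\dots,z_n^*)$. An *inverse function* is a map $G$ such that $G(Y,X,z)=\theta$ whenever $(z,\theta)$ solves (1) (Liang et al., 2024, Assumption 1).

EFI approximates $G$ by a hyper-network with $h$ hidden layers. The last of these, the *neck*, has width $d_h$ and an elementwise activation $\Psi$. For weights $w=(w^{(1)},W,b)$ and a candidate error vector $z$, write

$$
\mu_i=g(y_i,x_i,z_i;w^{(1)}),\qquad m_i=\Psi(\mu_i)\in\mathbb R^{d_h},\qquad \hat\theta_i=b+Wm_i .
$$

Bars denote averages over $i$. The estimated inverse mapping is $G_w(z)=\bar\theta=b+W\bar m$. For a fixed $\eta>0$, the energy is

$$
U(z,w)=\eta V+\sum_{i=1}^n\{y_i-f(x_i,z_i,\bar\theta)\}^2,
\qquad V=\sum_{i=1}^n\|\hat\theta_i-\bar\theta\|^2 . \tag{2}
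$$

Given $z$, the likelihood of $w$ is proportional to $e^{-U(z,w)/\epsilon}$, where $\epsilon>0$ is the temperature. For unknown standard Gaussian errors, the marginal likelihood and the imputation law are

$$
L(w)=\int e^{-\|z\|^2/2-U(z,w)/\epsilon}\,dz,
\qquad
\pi_\epsilon(z\mid w)=\frac{e^{-\|z\|^2/2-U(z,w)/\epsilon}}{L(w)} . \tag{3}
$$

Algorithm 1 of SJL alternates Langevin updates of $z$ with gradient updates of $w$, under a flat prior. Consistency concerns its limit, which consists of weights $w^*$ and imputed errors $Z\sim\pi_\epsilon(\cdot\mid w^*)$. Following the definition of the estimator in SJL (Appendix A1.1), we take $w^*$ to maximize the likelihood. The learned inverse mapping is $G^*=G_{w^*}$.

The **constant network** $w^0$ has $W=0$, $b=\theta^*$ and arbitrary hidden weights. We assume throughout that it belongs to the weight space. This is the only approximation capacity we require.

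We write $a_n\prec b_n$ when $a_n/b_n\to0$. Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. The model, $p$, $\theta^*$, the architecture and $\epsilon$ may all depend on $n$.

## 3 Consistency of Narrow-Neck EFI for PINNs

### 3.1 Formulation for PDE Data

A PINN $u_\vartheta$ is fitted to measurements of the solution, of a differential operator $\mathcal F(u_\vartheta;\beta)$, and of a boundary operator $\mathcal B(u_\vartheta)$. Put $\theta=(\vartheta,\beta)$, and let one coordinate of $x_i$ record the type of measurement. The three kinds of equation then take the common form

$$
y_i=F(x_i,\theta^*)+s_i z_i^*,\qquad s_i=s(x_i). \tag{4}
$$

Here the $x_i$ are i.i.d. from a fixed law on a bounded set $\Omega\subset\mathbb R^d$, and the $z_i^*$ are i.i.d. $N(0,1)$, independent of the $x_i$. The known scale $s\ge0$ takes finitely many fixed values, with $s=0$ at noise-free points. Weights on the three fitting terms of the energy are absorbed into $y_i$, $F$ and $s$.

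Let $\Theta\subset\mathbb R^p$ contain $\theta^*$ and the values of $G_w$. Define

$$
\mathcal R(\theta)=\mathbb E_x\{F(x,\theta)-F(x,\theta^*)\}^2,
\qquad \Theta^*=\{\theta\in\Theta:\mathcal R(\theta)=0\}.
$$

Network parameters are determined only up to loss-invariant transformations. We therefore measure error by the distance to $\Theta^*$, which equals $\{\theta^*\}$ in an identifiable model.

### 3.2 A Comparison Argument for Large-Scale Models

SJL introduce a stochastic neck $\tilde m_i=(1,\Psi(\mu_i+v_i)^T)^T$, with independent $v_i\sim N(0,\sigma_v^2I_{d_h})$. They require its second-moment matrix to have eigenvalues between constants $0<\rho_{\min}\le\rho_{\max}<\infty$. Their regression calculation (Appendix A4.3) conditions on the features and uses this matrix as their Gram matrix. We read the condition in the same way: at the weights $w^*$, with probability tending to one,

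$$
\rho_{\min}I\ \preceq\ \frac1n\sum_{i=1}^n\tilde m_i\tilde m_i^T\ \preceq\ \rho_{\max}I. \tag{5}
$$

Their theorem asserts that $G^*$ is consistent if $\Psi$ is Lipschitz, the eigenvalue condition holds, the zero-energy set is nonempty, their regularity Assumptions A4.1–A4.2 hold, and

$$
d_h\prec n,\qquad
\sigma_v^2\prec\frac{\epsilon}{\eta h d_hp},\qquad
\epsilon\prec\min\Big\{\frac{n}{p^2d_h^2},\frac{h}{pd_h}\Big\}. \tag{6}
$$

Their proof lets $\epsilon\to0$ and fixes the errors at $Z^*$. It uses identifiability in the form that vanishing energy forces $\bar\theta\to\theta^*$. In that setting, the next result gives the whole conclusion without (5) or (6).

**Theorem 3.1 (Known errors).** *Consider any model (1), and let $w^*$ maximize $e^{-U(Z^*,w)/\epsilon}$. Then every $\hat\theta_i$ equals $G^*(Z^*)$, and this vector belongs to*

$$
K_n=\{\theta\in\Theta:\ y_i=f(x_i,z_i^*,\theta)\text{ for all }i\le n\}.
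$$

*If an inverse function exists, then $G^*(Z^*)=G(Y,X,Z^*)=\theta^*$. More generally, $G^*(Z^*)$ is consistent in any metric in which $K_n$ shrinks to $\theta^*$.*

*Proof.* The constant network has zero energy at $Z^*$, so $0\le U(Z^*,w^*)\le U(Z^*,w^0)=0$. Hence both terms of (2) vanish. The first gives $\hat\theta_i=G^*(Z^*)$ for all $i$, and the second gives $G^*(Z^*)\in K_n$. If $G$ exists, every element of $K_n$, including $\theta^*$, equals $G(Y,X,Z^*)$. ∎

The same proof applies to any nonnegative fitting error that vanishes exactly when (1) holds.

We now remove the premise of known errors. We also stop assuming that an inverse function exists or that $K_n$ shrinks, since neither is evident when $p>n$. Instead we use the following conditions.

**Assumption 3.2.**

(i) For a constant $\Lambda$ independent of $n$, the function $F$ is bounded by $\Lambda$ on $\Omega\times\Theta$ and is $\Lambda$-Lipschitz in each argument.

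(ii) For each $a>0$ there is $\delta>0$, independent of $n$, such that $\theta\in\Theta$ and $\mathcal R(\theta)<\delta$ imply $\operatorname{dist}(\theta,\Theta^*)<a$.

Part (i) is the condition that we add. It is the counterpart, for the data model, of SJL's compactness and Lipschitz conditions, and it allows PINNs of arbitrary width (Appendix A2).

Part (ii) is their separation Assumption A4.2, restricted to constant networks and read uniformly in $n$ on the scale of the energy. Indeed, at the true errors, the constant network with output $\theta$ has expected energy $n\mathcal R(\theta)$.

**Theorem 3.3 (Imputed errors).** *Consider model (4) under Assumption 3.2(i). Let $w^*$ maximize $L$, and let $Z\sim\pi_\epsilon(\cdot\mid w^*)$. Suppose that $\Psi$ is $c$-Lipschitz, that (5) holds at $Z$, and that*

$$
d_h\prec n,\qquad d_h\sigma_v^2\to0,\qquad 0<\epsilon\le1. \tag{7}
$$

*Then $\mathcal R(G^*(Z))\to0$ in probability. Under Assumption 3.2(ii), also $\operatorname{dist}(G^*(Z),\Theta^*)\to0$ in probability. If (5) holds at the true errors as well, both conclusions hold for $G^*(Z^*)$.*

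The proof is in Appendix A1. When $\epsilon\to0$, condition (6) implies (7) for large $n$, so the theorem covers the entire range of $(p,h,d_h,\sigma_v,\epsilon)$ in SJL. It does not require a nonempty zero-energy set. Theorem 3.3 is specific to the Gaussian model (4). For other models we prove only Theorem 3.1, which treats the errors as known, as SJL's proof does.

## 4 Two Examples

### 4.1 The Data Model Must Be Restricted

Compactness and separation alone do not give consistency when $p>n$. Let $x$ be uniform on $(0,1]$, and set

$$
p=2n,\qquad \Theta=[-p^{-1/2},p^{-1/2}]^p,\qquad F(x,\theta)=\sqrt p\,\theta_{\lceil px\rceil}.
$$

Then $\Theta$ is a compact subset of the unit ball and $\mathcal R(\theta)=\|\theta-\theta^*\|^2$. Thus Assumption 3.2(ii) holds.

Draw $\theta^*$ uniformly from the vertices of $\Theta$. Given $(X,Y,Z^*)$, at least $n$ of its coordinates are unobserved and still have uniform signs. Every estimator therefore has mean squared error at least $n/p=1/2$ at some vertex.

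Projecting an estimator onto $\Theta$ cannot increase its error, and it bounds the squared error by $4$. Applying the lower bound to the projected estimator shows that, at some vertex, the squared error is at least $1/4$ with probability at least $1/16$. So no estimator is consistent for all sequences of true parameters, even with the errors known.

### 4.2 A Stationary Point Is Not Enough

Let $y_i=\theta^3+z_i$ with $\theta^*=1/2$, and start the algorithm at $W=0$, $b=0$. The gradient of $V$ vanishes there. The gradient of the fitting term contains the factor $3\bar\theta^2=0$. Hence $\nabla_wU(z,w)=0$ for every $z$, the weights never move, and the output remains $0$.

The zero-energy set contains $z=Y$. Condition (5) can be met by taking $m_i=\tanh(x_i)$, with $x_i$ uniform on $[-1,1]$. Thus $w^*$ cannot be an arbitrary root of the likelihood equation.

## 5 Conclusion

The consistency of narrow-neck EFI follows from comparing the learned network with a constant one. With known errors, the comparison forces zero energy. With imputed errors, it forces a nearly optimal least-squares fit, because a neck of width $d_h\prec n$ can improve the relevant Gaussian integral only by a factor $e^{o(n)}$.

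These results concern consistency and do not establish coverage. In fact, (A7) below shows that under (5) the fiducial samples differ from one another by $o_p(\sqrt\epsilon)$. The calibration of the resulting intervals needs a separate analysis.

# Appendix

Section A1 contains the complete proof of Theorem 3.3. Section A2 discusses its conditions and is not needed for the proof.

## A1 Proof of Theorem 3.3

All network quantities are evaluated at $w^*$ unless stated otherwise.

### A1.1 Consequences of Condition (5)

Put $\lambda=\rho_{\min}/2$ and $B^2=2\rho_{\max}$. Let $M$ be the matrix with rows $(1,m_i^T)$, and define

$$
\mathcal E=\{z\in\mathbb R^n:\ \lambda I\preceq M^TM/n\preceq B^2I\}.
$$

Adding the neck noise changes $M/\sqrt n$ by a matrix whose expected squared Frobenius norm is at most $c^2d_h\sigma_v^2\to0$. Its singular values therefore change by $o_p(1)$. So (5) gives $P(Z\in\mathcal E)\to1$, and likewise for $Z^*$ when (5) holds there.

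Let $z\in\mathcal E$. Apply the lower bound to the vector $(-u^T\bar m,u^T)^T$ and sum over the rows $u^T$ of $W$. Apply the upper bound to $(0,u^T)^T$ for unit vectors $u$, and use Jensen's inequality. This gives

$$
V\ge n\lambda\|W\|_F^2,\qquad \|\bar m\|\le B\qquad(z\in\mathcal E). \tag{A1}
$$

### A1.2 Comparison with the Constant Network

Define the residuals and a weighted residual sum of squares by

$$
r_i(\theta)=y_i-F(x_i,\theta),\qquad q_i=\epsilon+2s_i^2,\qquad S(\theta)=\sum_{i=1}^n r_i(\theta)^2/q_i .
$$

**Lemma A1.1.** *Let $T(z)=S(G^*(z))-S(\theta^*)+\eta V(z)/(2\epsilon)$ and $C=2B\Lambda\sqrt{2/(\eta\lambda)}$. For every dataset,*

$$
\int_{\mathcal E}e^{T(z)}\,\pi_\epsilon(z\mid w^*)\,dz\ \le\ \exp\{C\sqrt{nd_h}+d_h/2\}.
$$

*Proof.* Let $D=\operatorname{diag}(\sqrt{q_i/2})$ and $A=\operatorname{diag}(s_i\sqrt{2/q_i})$. Then $D$ is invertible, and the entries of $A$ lie in $[0,1]$. Completing the square in each coordinate gives, for all $z$ and $w$,

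$$
\frac{\|z\|^2}{2}+\frac{U(z,w)}{\epsilon}
=S(\bar\theta)+\frac{\|Dz-Ar(\bar\theta)\|^2+\eta V}{\epsilon}. \tag{A2}
$$

Put $J=\int e^{-\|Dz\|^2/\epsilon}dz$. For the constant network, $\bar\theta=\theta^*$ and $V=0$. Hence $L(w^*)\ge L(w^0)=e^{-S(\theta^*)}J$. By (A2), the integral in the lemma is at most

$$
\frac1J\int_{\mathcal E}\exp\Big\{-\frac{\|Dz-Ar(\bar\theta)\|^2+\eta V/2}{\epsilon}\Big\}\,dz. \tag{A3}
$$

It remains to replace $\bar\theta=G^*(z)$ by one of finitely many values. Set $t=d_h/n$ and $\tau^2=t\eta\lambda/(2\Lambda^2)$. Choose a maximal $\tau$-separated subset $\{a_1,\dots,a_N\}$ of $\{\bar m(z):z\in\mathcal E\}$, and put $\theta_j=b+Wa_j\in\Theta$. The open balls of radius $\tau/2$ about the $a_j$ are disjoint and lie in a ball of radius $B+\tau/2$. Comparing volumes gives

$$
N\le(1+2B/\tau)^{d_h}\le e^{C\sqrt{nd_h}}.
$$

For each $z\in\mathcal E$, some $j$ satisfies $\|\bar m-a_j\|\le\tau$. For this $j$, Assumption 3.2(i) and (A1) give

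$$
\|Ar(\bar\theta)-Ar(\theta_j)\|^2\le n\Lambda^2\tau^2\|W\|_F^2\le t\,\eta V/2 .
$$

By the triangle and Cauchy–Schwarz inequalities,

$$
\|Dz-Ar(\theta_j)\|^2\le(1+t)\big\{\|Dz-Ar(\bar\theta)\|^2+\eta V/2\big\}. \tag{A4}
$$

The $\theta_j$ do not depend on $z$. Therefore (A3) is at most

$$
\frac1J\sum_{j=1}^N\int\exp\Big\{-\frac{\|Dz-Ar(\theta_j)\|^2}{(1+t)\epsilon}\Big\}\,dz
=N(1+t)^{n/2}\le Ne^{d_h/2}. \qquad ∎
$$

### A1.3 Completion of the Proof

Write $\Delta_\theta=F(\cdot,\theta)-F(\cdot,\theta^*)$ and $\xi_i=2s_iz_i^*/q_i$. Since $s$ takes finitely many values, $|\xi_i|$ is at most a constant times $|z_i^*|$, uniformly in $\epsilon$. We claim that, uniformly in $\theta\in\Theta$,

$$
\frac1n\sum_i\xi_i\Delta_\theta(x_i)=o_p(1),\qquad
\frac1n\sum_i\Delta_\theta(x_i)^2-\mathbb E_x\Delta_\theta(x)^2=o_p(1). \tag{A5}
$$

Every $\Delta_\theta$ belongs to the class of $2\Lambda$-Lipschitz functions on $\Omega$ bounded by $2\Lambda$. By the Arzelà–Ascoli theorem, for each $a>0$ this class has a finite $a$-net in the supremum norm, independent of $n$ and $p$. At each point of the net, both expressions in (A5) have mean zero and variance $O(1/n)$. Moving to the nearest point of the net changes them by at most $a\,n^{-1}\sum_i|\xi_i|$ and $8\Lambda a$, respectively. Letting $n\to\infty$ and then $a\to0$ proves the claim.

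Now $r_i(\theta)=s_iz_i^*-\Delta_\theta(x_i)$ and $q_i\le\bar q:=1+2\max s^2$. So (A5) gives, uniformly in $\theta$,

$$
\frac{S(\theta)-S(\theta^*)}{n}
=\frac1n\sum_i\Big\{\frac{\Delta_\theta(x_i)^2}{q_i}-\xi_i\Delta_\theta(x_i)\Big\}
\ge\frac{\mathcal R(\theta)}{\bar q}-o_p(1).
$$

On the other hand, Lemma A1.1, Markov's inequality and $d_h\prec n$ give, for every $a>0$,

$$
P\{T(Z)>an\}\le P(Z\notin\mathcal E)+e^{-an+o(n)}\to0 .
$$

Combining the last two displays,

$$
\frac{\mathcal R(G^*(Z))}{\bar q}+\frac{\eta V(Z)}{2n\epsilon}=o_p(1). \tag{A6}
$$

Both terms are nonnegative, so $\mathcal R(G^*(Z))\to0$ in probability.

By (A1), the second term in (A6) gives $\|W\|_F^2=o_p(\epsilon)$. Consequently,

$$
\sup_{z,z'\in\mathcal E}\|G^*(z)-G^*(z')\|\le2B\|W\|_F=o_p(\sqrt\epsilon). \tag{A7}
$$

The function $\sqrt{\mathcal R}$ is $\Lambda$-Lipschitz, so $\sup_{z\in\mathcal E}\mathcal R(G^*(z))\to0$ in probability. This covers $Z^*$ when (5) holds there. Finally, Assumption 3.2(ii) converts convergence of $\mathcal R$ into convergence of the distance to $\Theta^*$. ∎

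## A2 Remarks on the Conditions

**Wide PINNs satisfy Assumption 3.2(i).** The proof uses this assumption only at $\theta^*$ and at the values $G^*(z)$ with $z\in\mathcal E$. If the hyper-network weights lie in a Euclidean ball of fixed radius, then (A1) places these values in a ball of fixed radius too.

On such a ball, consider a tanh network $u_\vartheta$ of fixed depth. We have $\|\tanh a\|\le\|a\|$, $\|Ha\|\le\|H\|_F\|a\|$, and $\|a\odot a'\|\le\|a\|\|a'\|$ for the entrywise product. The chain rule then bounds every derivative of $u_\vartheta(x)$ of fixed order in $(x,\vartheta)$, independently of the widths. Part (i) follows for smooth differential operators of fixed order, with no restriction on $p$.

**Approximate maximizers.** Maximality is used only through $L(w^*)\ge L(w^0)$. The weaker bound $L(w^*)\ge e^{-o(n)}L(w^0)$ multiplies the bound in Lemma A1.1 by $e^{o(n)}$, so it also suffices.

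**Training with the neck noise.** Algorithm 1 of SJL trains the deterministic network. If the noise is kept during training, let $m_i=\Psi(\mu_i+v_i)$ and regard $\mathcal E$ as a set of pairs $(z,v)$. The bound on (A3) holds for each $v$, and $L(w^0)$ is unchanged. Integrating over $v$ gives the same lemma, and hence consistency of the stochastic network.

**Noise-free points.** SJL pass only the noisy observations to the hyper-network. If these make up a fraction at least $\kappa>0$ of the sample, then (A1) holds with $\kappa\lambda$ in place of $\lambda$. The rest of the proof is unchanged.

**Removing condition (5).** Suppose that $\Theta$ has uniformly bounded diameter and that $d_h\log(1/\epsilon)\prec n$, in addition to (7). Then $G^*(Z)$ is consistent with no eigenvalue condition.

To see this, note that the range of $G^*$ lies in an affine space of dimension at most $d_h$. With $t=d_h/n$, it has a net $\{\theta_j\}$ of radius $t\sqrt\epsilon/\Lambda$ and size

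$$
N\le\Big\{1+\frac{2\Lambda\operatorname{diam}\Theta}{t\sqrt\epsilon}\Big\}^{d_h}=e^{o(n)}.
$$

For every $z$, inequality (A4) now holds for some $j$ with $nt\epsilon$ in place of $\eta V/2$. The same Gaussian integration gives

$$
\int e^{S(G^*(z))-S(\theta^*)}\,\pi_\epsilon(z\mid w^*)\,dz\le Ne^{nt}(1+t)^{n/2}=e^{o(n)}.
$$

Markov's inequality and (A5) then yield $\mathcal R(G^*(Z))\to0$ in probability, as before.
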